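# FINITE PROCEDURES FOR BOUNDEDNESS ON MIXED-INTEGER POINTS: CUBICS ON RATIONAL POLYHEDRA AND QUADRATICS ON ALGEBRAIC POLYHEDRA

Claude

*Autonomous unpublished manuscript*

Let $f$ be a polynomial in $n$ variables, and take the program

$$(1)\qquad \begin{cases} V \triangleq \inf\limits_x:\; f(x)\\[4pt] \text{s/t:}\quad Ax\le a,\qquad x\ge 0,\qquad x_1,\dots,x_p\in\mathbb Z .\end{cases}$$

Write $X$ for its feasible set and $V_k$ for the minimum of $f$ over the points of $X$ with $e\cdot x\le k$, where $e=(1,\dots,1)$. The data lie in a real number field $K=\mathbb Q(\alpha)$. They are given by rational coordinates in the power basis, together with the minimal polynomial of $\alpha$ and an isolating interval.

For $p=0$ and quadratic $f$, Eaves [10] answered a question of Gale with a finite procedure that decides whether $V$ is finite, computes it, and describes $V_k$ for large $k$. We determine exactly up to which degree boundedness can be decided when integer variables are allowed.

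**Theorem 1.** *Suppose that either*

*(a) $\deg f\le 3$ and $A,a$ are rational, or*

*(b) $\deg f\le 2$, with $A,a$ arbitrary over $K$.*

*A finite procedure decides whether (1) is feasible and whether $V$ is finite. If $V=-\infty$, it finds an exponent $\gamma$ with $-V_k=\Theta(k^\gamma)$. Here $\gamma\in\{1,\tfrac32,2,3\}$ in case (a) and $\gamma\in\{1,2\}$ in case (b). If both (a) and (b) hold, it also computes $V$. For fixed $n$ and $[K:\mathbb Q]$ it runs in polynomial time.*

**Theorem 2.** *For some fixed $n$, and $p=n$, it is undecidable whether a feasible program (1) has finite value in each of the following classes, where $f$ has integer coefficients:*

*(a) $\deg f\le4$, with no constraints $Ax\le a$;*

*(b) $\deg f\le3$, with $A,a$ over $\mathbb Q(\cos(2\pi/7))$.*

*With constraints over this field, $V$ is not computable even for quadratic $f$.*

Thus neither degree bound in Theorem 1 can be raised. For cubics we do not claim to compute a finite $V$.

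For rational quadratic programs, deciding unboundedness is NP-hard [19], and it remains in NP with integer variables [7]. With continuous variables, unboundedness is witnessed by a ray, both for quadratics [9] and for cubics [2, 15]. For cubics the ray may have to be irrational [5], which led Del Pia [6] to study integer points near rays.

The closest earlier result is [20]. It decides boundedness of a rational cubic on the integer points of a rational polyhedron, in polynomial time in fixed dimension, by reducing the search for a descent ray to bounded integer quadratic programs. Our procedure for case (a) has the same overall plan. Continuous variables need a separate argument, since in a cubic they cannot be eliminated by solving linear equations. As far as we know, the mixed-integer cubic case, the classification of growth rates, the case of irrational polyhedra, and Theorem 2 are new.

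We use the following known results.

- **(T1)** Quantifier elimination over the reals is effective. When the number of variables and the degrees are bounded, it takes polynomial time and produces polynomials of bounded degree [4]. A finite set defined by such a formula can therefore be listed, and each of its points has coordinates in a field of bounded degree. We treat $\alpha$ as one more variable.
- **(T2)** One can decide whether a convex set defined by a first-order formula over the reals, with integer coefficients, contains an integer point. The time is polynomial when the number of variables and the degrees are bounded [14].
- **(T3)** In fixed dimension, the integer hull of a pointed rational polyhedron can be computed in polynomial time [11].
- **(T4)** In fixed dimension, a rational quadratic can be minimized over the integer points of a rational polytope in polynomial time [3].
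- **(T5)** A convex body in $\mathbb R^r$ without integer points has width at most $\omega(r)$ in some nonzero integer direction, with $\omega$ explicit [13].
- **(T6)** An algebraic number of degree at most $D$, whose minimal polynomial has $L$-bit coefficients, can be recovered in polynomial time from an approximation of error $2^{-c(D^2+DL)}$, for an explicit constant $c$ [12].

Put $P=\{x\ge0: Ax\le a\}$ and $\Lambda=\mathbb Z^p\times\mathbb R^{n-p}$, so that $X=P\cap\Lambda$. Call a set *finitely generated* if it has the form

$$(2)\qquad X=B+\Big\{\sum_i z_ir_i:\ z_i\in\mathbb N\Big\},$$

where $B\subset\mathbb R^n_+$ is a nonempty finite union of polytopes, the $r_i$ are finitely many nonzero vectors of $\mathbb R^n_+$, and $\mathbb N=\{0,1,\dots\}$. Let $W$ be the set of vertices of these polytopes and $C$ the cone generated by the $r_i$. Then $M\triangleq\operatorname{conv}X=\operatorname{conv}W+C$.

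If $P$ is rational and $P\cap\Lambda$ is nonempty, then $P\cap\Lambda$ is finitely generated [18]. Indeed, take integer generators $r_i$ of the recession cone. Write a feasible point as a convex combination of vertices of $P$ plus $\sum\lambda_ir_i$ with $\lambda\ge0$, and subtract $\sum\lfloor\lambda_i\rfloor r_i$. What remains is feasible and lies in a fixed box. When $p=0$ this works for every real polyhedron $P$.

Let $d=\sum\lambda_ir_i$ and $\varepsilon>0$. Rounding each $t\lambda_i$ to a nearest integer turns $td$ into $td+u$, where $u$ lies in the span of the $r_i$ with $\lambda_i\ne0$. Call $t\in\mathbb N$ an *$\varepsilon$-return* if $|u|\le\varepsilon$. The $\varepsilon$-returns have bounded gaps. To see this, choose a fine finite net $\{t_j\lambda\}$ in the set $\mathbb Z\lambda$ modulo 1; for each large $t$, some $t-t_j$ is a return.

Let $\deg f\le3$. Write $f_3$ for the cubic part of $f$, and $T$ for the symmetric trilinear form with $T(d,d,d)=f_3(d)$. Define

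$$g_d(x)=d\cdot\nabla f(x),\qquad h_{d,d'}(x)=\tfrac12\, d\cdot\nabla^2f(x)\,d',\qquad h_d=h_{d,d}.$$

The quadratic part of $g_d(x)$ is $3T(d,x,x)$, and

$$(3)\qquad \begin{aligned} f(x+td)&=f(x)+t\,g_d(x)+t^2h_d(x)+t^3f_3(d),\\ h_{d,d'}(x+r)&=h_{d,d'}(x)+3T(d,d',r).\end{aligned}$$

In Lemmas 1–5 the coefficients of $f$ may be any real numbers, and constants may depend on the instance. The first lemma is close to the convexity of the set of local minima of a cubic [1].

**Lemma 1.** *If a polynomial of degree at most three is nonnegative on a polytope, its zeros there form a finite union of polytopes.*

*Proof.* Let $G$ be a face. Two zeros in the relative interior of $G$ are double roots on the line through them, so the polynomial vanishes on that line. The zeros in the relative interior of $G$ thus form a convex set, and the polynomial vanishes on its affine hull. The whole zero set is the union, over $G$, of the intersections of these affine hulls with $G$. ⊠

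**Lemma 2.** *Let $X$ be finitely generated and let $\eta$ be affine and nonnegative on $X$. Either $\inf_X\eta>0$, or for every $x\in X$ there is $\tilde x\in X$ with $\eta(\tilde x)=0$ and $|\tilde x-x|=O(\eta(x))$.*

*Proof.* The slope of $\eta$ along each $r_i$ is nonnegative, so its minimum is attained at some $b_0\in B$. Suppose that the minimum is zero, and write $x=b+\sum z_ir_i$. Delete the terms with positive slope. Then look at a polytope of $B$ containing $b$. If $\eta$ is positive on it, replace $b$ by $b_0$. Otherwise write $b$ as a convex combination of its vertices, and move the weight of the vertices with $\eta>0$ to a vertex with $\eta=0$. Each change has length $O(\eta(x))$. ⊠

Set $Z=\{d\in C: e\cdot d=1,\ f_3(d)=0\}$. Rays of cubic or quadratic descent are excluded by the condition

$$(4)\qquad f_3\ge0\text{ on }C,\qquad\text{and}\qquad h_d\ge0\text{ on }X\text{ for all }d\in Z .$$

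Linear descent is measured by

$$(5)\qquad \mu\triangleq\inf\{g_d(x):\ d\in Z,\ x\in X,\ h_d(x)=0\},$$

with $\inf\emptyset=+\infty$. The next lemma is the main step.

**Lemma 3.** *Let $X$ be finitely generated and assume (4). Then $f(x)\ge-O(1+|x|^{3/2})$ on $X$. If also $\mu\ge0$, then $f$ is bounded below on $X$.*

*Proof.* We first show that for each $d\in C$ with $f_3(d)=0$,

$$(6)\qquad g_d(x)\ge-O\big((1+|x|)(1+h_d(x))\big)\qquad (x\in M).$$

By (3) and (4), $T(d,d,r_i)\ge0$ for all $i$. Write $x=b+v_0+v_1$, where $b\in\operatorname{conv}W$, $v_0$ is a nonnegative combination of the $r_i$ with $T(d,d,r_i)=0$, and $v_1$ is a nonnegative combination of the others. Then $|v_1|=O(h_d(x))$. For $\varepsilon>0$,

$$0\le f_3(d+\varepsilon v_0)=3\varepsilon^2T(d,v_0,v_0)+\varepsilon^3f_3(v_0),$$

so $T(d,v_0,v_0)\ge0$. Since $g_d(x)-3T(d,v_0,v_0)=O((1+|x|)(1+|v_1|))$, we obtain (6).

Put $\theta=0$ if $\mu\ge0$, and $\theta=1$ otherwise. It suffices to show that every sequence in $X$ has a subsequence along which $f(x)\ge-O(1+\theta|x|^{3/2})$. We suppress the index of the sequence and pass to subsequences freely. Constants may now depend on the subsequence.

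*Separating the scales.* Write $x=b+\sum z_ir_i$ as in (2), with the support of $z$ fixed. If $z$ is unbounded, assume that $|z|\to\infty$ and $z/|z|\to\delta$. Let $t$ be the largest number with $z-t\delta\ge0$. Then $t/|z|\to1$, and $z-t\delta$ is $o(t)$ and has smaller support. Repeating this with the remainder gives

$$x=b'+t_1d_1+\dots+t_\ell d_\ell .$$

Here $b'\in M$ is bounded, the $d_i\in C\setminus\{0\}$ are fixed, every $t_i\to\infty$, and $t_{i+1}/t_i\to0$.

Let $j\ge0$ be the largest index such that $f_3$ vanishes on $S=\operatorname{span}(d_1,\dots,d_j)$. By polarization, $T$ vanishes on $S\times S\times S$. Put

$$v=b'+\sum_{i>j}t_id_i\in M,\qquad s=\begin{cases}t_{j+1}&j<\ell,\\ 1&j=\ell.\end{cases}$$

Then $1+|v|=O(s)$.

*Making the cross terms nonnegative.* Consider the finitely many bilinear forms $H(d,d')=h_{d,d'}(w)$, for $w\in W$, and $H(d,d')=T(d,d',r_i)$. By (4), each satisfies $H(d,d)\ge0$ on the cone generated by $d_1,\dots,d_j$. We choose $u_1=d_1$ and $u_i=d_i+c_iu_{i-1}$, with constants $c_i>0$, so that every one of these forms satisfies

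$$H(u_l,u_i)\ge H(u_l,u_l)\ge0\qquad(l\le i\le j).$$

Suppose this holds up to $i-1$. For $l<i$,

$$H(u_l,u_i)=H(u_l,d_i)+c_iH(u_l,u_{i-1}).$$

If $H(u_l,u_{i-1})>0$, a large $c_i$ suffices. If it is zero, then $H(u_l,u_l)=0$, and nonnegativity on the cone gives $H(u_l,d_i)\ge0$. So the choice is possible.

Abbreviate $g_i=g_{u_i}$ and $h_{il}=h_{u_i,u_l}$, and put $\eta_i=\sum_{l\le j}h_{il}$. By (3), the affine functions $h_{il}$ are nonnegative on $M$ and invariant under translation by $S$. We also have $x=v+\sum_{i\le j}\tau_iu_i$ with $\tau_i/t_i\to1$, so that $\tau_i/s\to\infty$.

*Bounding the slopes.* We claim that for some constant $\kappa>0$,

$$(7)\qquad g_i(v)\ge-\kappa s\,(\eta_i(v)+\theta)\qquad(i\le j).$$

Note that $\eta_i(v)=\eta_i(x)$ and $h_{ii}(v)\le\eta_i(v)$. If $\theta=1$, or if $\inf_X\eta_i>0$, the claim follows from (6).

Otherwise Lemma 2 gives $\tilde x\in X$ with $\eta_i(\tilde x)=0$ and $|\tilde x-x|=O(\eta_i(v))$. All the $h_{il}(\tilde x)$ vanish. Hence $g_i(\tilde x)\ge0$, because $\mu\ge0$, and $g_i$ is constant on $\tilde x+S$. The point $\tilde v=\tilde x-(x-v)$ therefore satisfies $g_i(\tilde v)\ge0$. Moreover $|\tilde v-v|=O(\eta_i(v))=O(s)$, so the gradient of $g_i$ is $O(s)$ between $v$ and $\tilde v$. This proves (7).

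*Moving back to the scale $s$.* For $\xi\in\mathbb R^j$ put

$$\Phi(\xi)=f\Big(v+\sum_i\xi_iu_i\Big)=f(v)+\sum_i\xi_ig_i(v)+\sum_{i,l}\xi_i\xi_lh_{il}(v).$$

By (7), $\partial\Phi/\partial\xi_i\ge-\kappa\theta s$ whenever all $\xi_l\ge\kappa s$. Fix constants $\lambda_i\ge\kappa$. Eventually $\tau_i\ge\lambda_is$. Also $\sum\tau_i=O(|x|)$, since $v\ge0$ and the $u_i$ are nonnegative and nonzero. Thus

$$(8)\qquad f(x)\ge f\Big(v+s\sum_i\lambda_iu_i\Big)-O(\theta s|x|).$$

If $j=\ell$, then $s=1$ and the first term is bounded, so we are done.

Let $j<\ell$. The polynomial $\lambda\mapsto f_3(d_{j+1}+\sum\lambda_iu_i)$ is nonnegative for $\lambda\ge0$. By homogeneity and the maximality of $j$, it is not identically zero. Choose $\lambda_i\ge\kappa$ at which its value $c$ is positive. Since $v/s\to d_{j+1}$, (8) eventually gives

$$f(x)\ge \tfrac c2s^3-O(\theta s|x|)\ge-O(\theta|x|^{3/2}).\qquad ⊠$$

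Now let $P$ be rational and $X=P\cap\Lambda\ne\emptyset$. Then $M$ is a rational polyhedron, and $X\cap F=F\cap\Lambda$ for each nonempty face $F$ of $M$. Put

$$Z_F=\{d\in Z:\ h_d=0\text{ on }F\},$$

and let $E_F$ be the set of extreme points of $\operatorname{conv}Z_F$.

**Lemma 4.** *Assume (4). Each $E_F$ is finite, and*

$$(9)\qquad \mu=\min_F\ \min_{d\in E_F}\ \inf_{x\in F\cap\Lambda}g_d(x).$$

*Proof.* By Lemma 1, $Z$ is a finite union of polytopes. Take $x_F$ in the relative interior of $F$. On $Z$, the quadratic $d\mapsto h_d(x_F)$ is nonnegative and has zero set $Z_F$. By Lemma 1 again, $Z_F$ is a finite union of polytopes, so $E_F$ is a finite subset of $Z_F$.

Every pair $(d,x)$ in (9) occurs in (5). Conversely, let $(d,x)$ occur in (5), and let $F$ be the smallest face containing $x$. Then $d\in Z_F$. Since $g_d(x)$ is linear in $d$, some member of $E_F$ gives a value at most $g_d(x)$. ⊠

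**Lemma 5.** *Exactly one of the following cases occurs, with the stated behavior as $k\to\infty$.*

| Case | Behavior |
|---|---|
| $f_3$ is negative somewhere on $C$ | $-V_k=\Theta(k^3)$ |
| $f_3\ge0$ on $C$, but (4) fails | $-V_k=\Theta(k^2)$ |
| (4) holds and $\mu=-\infty$ | $-V_k=\Theta(k^{3/2})$ |
| (4) holds and $-\infty<\mu<0$ | $V_k/k\to\mu$ |
| (4) holds and $\mu\ge0$ | $V$ is finite |

*Proof.* We begin with the lower bounds on $V_k$. In the first case the bound is trivial. In the second it follows from $M=\operatorname{conv}W+C$. The third and fifth are Lemma 3. In the fourth, the polynomial $f(x)-\mu\, e\cdot x$ satisfies (4), and its infimum (5) is zero. Lemma 3 then gives $V_k\ge\mu k-O(1)$.

For the upper bounds, take $x\in X$ and $d=\sum\lambda_ir_i$ with $\lambda\ge0$ and $e\cdot d=1$. For each large $k$ there is an $\varepsilon$-return $t=k-O(1)$ such that $x+u+td$ lies in $X$ and has coordinate sum at most $k$. Choosing $f_3(d)<0$ settles the first case.

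Now suppose $f_3\ge0$ on $C$ and $d\in Z$. Then $T(d,d,r_i)\ge0$ and $\sum\lambda_iT(d,d,r_i)=0$, so $T(d,d,u)=0$. By (3),

$$(10)\qquad f(x+u+td)=f(x+u)+t\,g_d(x+u)+t^2h_d(x).$$

This settles the second case. Letting $\varepsilon\to0$ also shows that $\limsup V_k/k\le\mu$ under (4), which settles the fourth. In particular, we already know that whenever $V=-\infty$, there is $c>0$ with $V_k\le-ck$ for all large $k$.

In the third case, (9) supplies a face $F$ and $d\in E_F$ such that $g_d$ is unbounded below on $F\cap\Lambda$. Apply the preceding observation to $g_d$ on this set. For all large $s$ it gives $x_s\in F\cap\Lambda$ with $e\cdot x_s\le s$ and $g_d(x_s)\le-cs$. For a small fixed $\varepsilon$, we have $g_d(x_s+u)\le-cs/2$ whenever $|u|\le\varepsilon$. Take $s=\delta\sqrt k$ and an $\varepsilon$-return $t\in[k/4,k/2]$. For large $k$, (10) gives

$$V_k\le\big(c'\delta^3-c\delta/8\big)k^{3/2},$$

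with $c'$ independent of $\delta$. A small $\delta>0$ completes the proof. ⊠

The exponent $3/2$ occurs for $x_1^3-x_1x_2$ on the nonnegative quadrant. For $x_2(x_1^2-x_1)$ on the same quadrant, $\mu=0$ if $x_1$ is an integer variable, and $\mu=-1/4$ if it is continuous.

To evaluate (9) we must minimize a quadratic $\varphi$ with algebraic coefficients over a nonempty set $X=P\cap\Lambda$, with $P$ rational. Such an infimum need not be attained; see [8]. Denote it by $U$, and let $U_k$ be the minimum subject to $e\cdot x\le k$.

Let $L$ be the input length and $D$ the degree of the coefficient field. In Lemmas 6 and 7, constants depend only on $n$ and $D$, and the proofs make them computable from these.

Call a field element *short* if its coordinates have $O(L)$ bits. A bounded number of arithmetic operations preserves shortness. A nonzero short number therefore has absolute value between $2^{-O(L)}$ and $2^{O(L)}$. Vertices and suitably scaled extreme rays of polyhedra with short data are short.

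A short quadratic also has a short minimizer on any polytope with short data. Indeed, choose a minimizer on a face of least dimension. The Hessian is positive definite along that face, since otherwise one could move to a smaller face at no cost. The minimizer thus solves a nonsingular Kuhn–Tucker system of bounded order.

The moves $z\pm u$ in the next proof are a device used in [3, 16].

**Lemma 6.** *There is a constant $c_0$ such that the following holds for $j\ge1$ and $k\ge2^{c_0(L+j)}$. If $U=-\infty$, then $U_k\le-2^j$. If $U$ is finite, then $U$ is short and $U_k\le U+2^{-j}$.*

*Proof.* By the construction of (2) and Carathéodory's theorem, $X$ is a finite union of images of sets $\Delta\times\mathbb N^s$ under short rational linear maps. Here $s\le n$, and $\Delta$ is a standard simplex with at most $n+1$ vertices. It suffices to treat one piece on which the infimum is $U$. Using $e\cdot y=1$, write the objective there as

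$$\varphi(y,z)=\varphi_0(y)+z\cdot Gy+z\cdot Hz,\qquad y\in\Delta,\ z\in\mathbb N^s,$$

with short coefficients and $H$ symmetric.

Suppose $U=-\infty$. If $d\cdot Hd<0$ for some $d\ge0$, there is a short such $d$. For $t\ge1$,

$$\varphi(y,\lfloor td\rfloor)\le t^2\,d\cdot Hd+2^{O(L)}t,$$

which gives the assertion.

Otherwise Lemma 3, applied to this piece, gives $d\ge0$ with $e\cdot d=1$, $d\cdot Hd=0$, and $d\cdot(Gy+2Hz)<0$ at some feasible point. Since $d$ minimizes the form on the orthant, $Hd\ge0$. Hence $d\cdot Gy<0$ for some vertex $y$ of $\Delta$. Let $I$ be the support of $d$. Keeping this inequality, replace $d$ by a vertex of

$$\{d\ge0:\ e\cdot d=1,\ \operatorname{supp}d\subseteq I,\ (Hd)_I=0\}.$$

Then $d$ is short and $\varphi(y,\lfloor td\rfloor)\le t\,d\cdot Gy+2^{O(L)}$, which again gives the assertion.

Now suppose $U$ is finite. Take a minimizing sequence $(y,z)$ with values below $U+1$ and with each $y$ optimal for its $z$. Define the *cost* of a vertex $v$ of $\Delta$ as $z\cdot Gv-\min_{v'}z\cdot Gv'$, the minimum being over all vertices.

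There are at most $2n+1$ costs and coordinates $z_i$ in all. Put $\rho_i=2^{c^iL}$, where $c$ is a large constant. One of the intervals $(\rho_i,\rho_{i+1}]$, $0\le i\le2n+1$, contains none of these numbers. Call it $(\rho,\rho^c]$. Let $I=\{i:z_i>\rho^c\}$, and let $\Delta'$ be the face spanned by the vertices of cost at most $\rho$. Pass to a subsequence on which $\rho$, $I$, $\Delta'$ and the $z_i$ with $i\notin I$ are fixed.

We have $y\in\Delta'$. Otherwise, moving weight from a vertex outside $\Delta'$ to one of cost zero would lower $\varphi$. With $\zeta=z_I$, write

$$\varphi(y,\zeta)=\varphi_1(y)+\zeta\cdot G_1y+\zeta\cdot H_1\zeta ,\qquad N=\ker H_1 .$$

If $I$ is empty, $U$ is the minimum of a short quadratic on $\Delta'$, and we are done. Otherwise we use the fact that no feasible move lowers the value of a term of the sequence by 1. In (i)–(iv) the exponents $O(1)$ do not depend on $c$. Taking $c$ large therefore makes all the indicated moves feasible.

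(i) *$H_1$ is positive semidefinite.* If not, scaling and rounding a short negative direction gives an integer $u$ with $|u|\le2^{O(L)}$ and $u\cdot H_1u\le-1$. One of the moves $\zeta\pm u$ lowers $\varphi$ by at least 1.

(ii) *$|H_1\zeta|\le\rho^{O(1)}$.* Changing $\zeta_i$ by $\pm1$ shows that $|(G_1y+2H_1\zeta)_i|\le H_{ii}+1$.

(iii) *On $\Delta'\times\mathbb R^I$, $\varphi$ is invariant under translation of $\zeta$ by $N$.* If not, there are a vertex $v$ of $\Delta'$ and a short $d\in N$ with $d\cdot G_1v\le-\rho^{-O(1)}$. Replacing $y$ by $v$ raises $\varphi$ by at most $\rho+2^{O(L)}$. By (ii), adding $\lfloor td\rfloor$ to $\zeta$ then changes $\varphi$ by at most $t\,d\cdot G_1v+\rho^{O(1)}$. For a suitable $t=\rho^{O(1)}$ the total change is below $-1$, a contradiction.

(iv) *$N$ contains a short vector $d^+\ge e$.* By (ii), $\zeta$ is within $\rho^{O(1)}$ of $N$, so its projection onto $N$ is strictly positive. Take a vertex of $\{d\in N:d\ge e\}$.

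The constant $c$ is now fixed, so $\rho=2^{O(L)}$. Let $\bar N$ be the smallest rational subspace containing $N$. It is spanned by the rational components, in the power basis, of a short basis of $N$. It therefore has a short integer basis. Put

$$U'=\inf\{\varphi(y,\zeta):\ y\in\Delta',\ \zeta\in\mathbb Z^I+\bar N\}.$$

The minimizing sequence shows that $U'\le U$. By (iii) we may project $\zeta$ onto $N^\perp$, where $\zeta\cdot H_1\zeta\ge2^{-O(L)}|\zeta|^2$. Hence we may confine $\zeta$ to a box of radius $2^{O(L)}$. This box meets $\mathbb Z^I+\bar N$ in finitely many polytopes with short data. So $U'$ is short and is attained at a short point $(y^*,\zeta^*)$.

It remains to approximate this value by feasible points. We claim that for $0<\varepsilon<1$ there is $R=(2^L/\varepsilon)^{O(1)}$ with

$$(11)\qquad \bar N\subseteq\mathbb Z^I+\{\nu\in N:|\nu|\le R\}+\{u:|u|\le\varepsilon\}.$$

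Use the short integer basis as coordinates on $\bar N$. This distorts lengths by at most $2^{O(L)}$. In these coordinates $N$ has a short basis $d_1,\dots,d_q$, and no nonzero integer vector $w$ is orthogonal to all the $d_i$. The body

$$\Big\{\sum t_id_i+u:\ |t_i|\le R,\ \|u\|_\infty\le\varepsilon\Big\}$$

has width $2R\sum|w\cdot d_i|+2\varepsilon\|w\|_1$ in direction $w$. This exceeds the constant $\omega$ of (T5) if $\|w\|_1\ge\omega/\varepsilon$. For smaller $w$, some $w\cdot d_i$ is a nonzero field element with $O(L+\log(1/\varepsilon))$ bits. The width then exceeds $\omega$ for a suitable $R=(2^L/\varepsilon)^{O(1)}$. By (T5) every translate of the body contains an integer point, which proves (11).

Apply (11) to $\zeta^*+(R+|\zeta^*|+1)d^+$, a point of $\mathbb Z^I+\bar N$. We obtain an integer $\zeta\ge0$ of norm $(2^L/\varepsilon)^{O(1)}$ that lies within $\varepsilon$ of $\zeta^*+N$. By (iii), $\varphi(y^*,\zeta)\le U'+2^{O(L)}\varepsilon$. Hence $U=U'$, and the bound on $U_k$ follows. ⊠

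**Lemma 7.** *A finite procedure computes $U$, finite or not. It takes polynomial time for fixed $n$ and $D$.*

*Proof.* Choose $j=O(L)$ so large that a finite $U$ satisfies $|U|+1<2^{j-1}$ and can be recovered by (T6) from an approximation of error $2^{1-j}$. Take $k=2^{O(L)}$ as in Lemma 6. Round the coefficients of $\varphi$ to rationals, changing it by at most $2^{-j}$ on $\{x\ge0:e\cdot x\le k\}$. Minimize the rounded function over the feasible points of this set. If the result is below $-2^{j-1}$, then $U=-\infty$. Otherwise $U$ is finite and (T6) recovers it.

The bounded rational program is solved as follows. For a fixed integer part, some optimal continuous part solves a nonsingular Kuhn–Tucker system with at most $n$ active constraints. Each such system expresses the continuous part as a rational affine function of the integer part. Substitute each of these functions into the objective and all the constraints. This gives finitely many bounded integer quadratic programs, which can be solved by enumeration. For fixed $n$ there are polynomially many, and (T4) applies. ⊠

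*Proof of Theorem 1(a).* Test feasibility by (T2), and compute $M$ from (2). For fixed $n$, compute $M$ instead by (T3), as follows. Scale $A,a$ to be integral, and let $\delta$ be the product of the absolute values of the nonzero minors of $A$. For a fixed integer part, the vertices of the remaining polyhedron have coordinates in $\delta^{-1}\mathbb Z$. So $M$ is the hull of $P\cap(\mathbb Z^p\times\delta^{-1}\mathbb Z^{n-p})$, and $\delta$ has polynomial length.

Since $h_d$ is affine, $X$ may be replaced by $M$ in (4). Both parts of (4) are then decided by (T1). If (4) holds, list the sets $E_F$ by (T1). They are finite by Lemma 4, and Carathéodory's theorem defines them with a number of variables depending only on $n$. Evaluate (9) by Lemma 7, working for each $d$ in the field generated by $K$ and the coordinates of $d$. Lemma 5 gives the answer.

For fixed $n$ and $[K:\mathbb Q]$ there are polynomially many faces and directions, and these fields have bounded degree. The time is therefore polynomial. If $f$ is quadratic, Lemma 7 also computes $V$. ⊠

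We turn to case (b). When $P$ is irrational, $X$ need not be finitely generated, and we treat the faces of $P$ separately. Let $Q$ be the quadratic part of $f$. For a nonempty face $F$ of $P$, let $\operatorname{lin}F$ be its direction space and $\operatorname{rec}F$ its recession cone. Put

$$X_F=\Lambda\cap\operatorname{relint}F,\qquad S_F=\operatorname{span}(\Lambda\cap\operatorname{lin}F),\qquad C_F=S_F\cap\operatorname{rec}F .$$

Only faces with $X_F\ne\emptyset$ are considered. If $Q\ge0$ on $C_F$, let $E'_F$ be the set of extreme points of the convex hull of $\{d\in C_F:e\cdot d=1,\ Q(d)=0\}$. It is finite by Lemma 1.

**Lemma 8.** *Let $\deg f\le2$ and $X\neq\emptyset$. If $Q$ is negative somewhere on some $C_F$, then $-V_k=\Theta(k^2)$. Otherwise, if $g_d(x)<0$ for some $F$, $d\in E'_F$ and $x\in X_F$, then $-V_k=\Theta(k)$. In the remaining case $V$ is finite.*

*Proof.* Let $x\in X_F$ and $d\in C_F$ with $e\cdot d=1$. Write $d$ as a real combination of vectors of $\Lambda\cap\operatorname{lin}F$, and take $\varepsilon$-returns with respect to these vectors. For small $\varepsilon$, the point $x+u$ lies in the relative interior of $F$, so $x+u+td\in X_F$. The value there is

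$$f(x+u)+t\,g_d(x+u)+t^2Q(d).$$

As the returns have bounded gaps, this gives both upper bounds on $V_k$. The lower bound $V_k\ge-O(k^2)$ is trivial.

Suppose $Q\ge0$ on every $C_F$. For $x_0\in X_F$, the set $X_F$ lies in the polyhedron $P_F=F\cap(x_0+S_F)$, whose recession cone is $C_F$. Thus $f(x)\ge-O(1+|x|)$ on $P_F$, and $V_k\ge-O(k)$.

In the remaining case $X_F$ lies in the smaller polyhedron

$$\{x\in P_F:\ g_d(x)\ge0\text{ for all }d\in E'_F\}.$$

Regard this as a finitely generated set with no integer variables. Its recession cone lies in $C_F$, so it satisfies (4). It has $\mu\ge0$, because $g_d$ is linear in $d$. By Lemma 3, $f$ is bounded below on it. Finally, $X$ is the union of the finitely many $X_F$. ⊠

*Proof of Theorem 1(b).* Let $\pi$ be the projection onto the first $p$ coordinates. Then $S_F$ consists of the $u\in\operatorname{lin}F$ for which $\pi u$ lies in the largest rational subspace of $\pi(\operatorname{lin}F)$. Equations for that subspace are obtained by expanding the equations of $\pi(\operatorname{lin}F)$ in the power basis of $K$.

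By (T1) we can test the sign of $Q$ on $C_F$ and list $E'_F$. The sets $\pi(\operatorname{relint}F)$ and $\pi\{x\in\operatorname{relint}F:g_d(x)<0\}$ are convex, so (T2) decides whether they contain integer points. This decides feasibility and the case of Lemma 8. For fixed $n$ and $[K:\mathbb Q]$, there are polynomially many tests, each taking polynomial time. ⊠

It remains to show that the degree bounds are sharp. Take a Diophantine definition of a nonrecursive set [17], and introduce variables for its monomials and for copies of variables. We obtain a family of systems

$$(12)\qquad \ell(y)=0\quad(\ell\in\mathcal L),\qquad y_iy_j=y_l\quad((i,j,l)\in\mathcal M),$$

whose solvability in positive integers $y_1,\dots,y_q$ is undecidable. The $\ell$ are affine functions with integer coefficients. The numbers of variables and equations are fixed, and no index occurs twice in $\mathcal M$.

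*Proof of Theorem 2(a).* Use the nonnegative integer variables $t$, $u_i$ and $y_i-1$, and the quartic

$$f=\sum_i(u_i-ty_i)^2+\sum_{\mathcal M}(u_iy_j-ty_l)^2+\sum_{\mathcal L}(t\,\ell(y))^2+\sum_iy_i^4-t .$$

If $y$ solves (12), put $u=ty$ and let $t\to\infty$. Then $f\to-\infty$.

Conversely, suppose $f<-16$ at some point. Then $t>16$, and every square and fourth power in $f$ is less than $t$. Hence each $\ell(y)=0$, and

$$t\,|y_iy_j-y_l|\le|u_iy_j-ty_l|+y_j|u_i-ty_i|<t^{1/2}+t^{3/4}<t .$$

So $y$ solves (12). ⊠

*Proof of Theorem 2(b) and of the last assertion.* Let $\alpha=2\cos(2\pi/7)$ and $\mathcal O=\mathbb Z[\alpha]$. The field $K=\mathbb Q(\alpha)$ is a totally real Galois cubic field, and $\mathcal O$ has discriminant 49. Represent an unknown element of $\mathcal O$ by three integers, each a difference of nonnegative variables. The three embeddings $\sigma_1,\sigma_2,\sigma_3$ are then linear forms with coefficients in $K$.

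Let $\Gamma$ be the group of totally positive units congruent to 1 modulo 64. It has finite index in the unit group, so it has rank two by Dirichlet's theorem. Hence $\sigma_1(\Gamma)$ is dense in $(0,\infty)$.

Introduce unknowns $w_i,w_i'\in1+64\,\mathcal O$ for $0\le i\le q$, and require all their conjugates to be nonnegative. These elements are nonzero, hence totally positive. Put

$$\varphi=\sum_{i=0}^q\big(\operatorname{Tr}(w_iw_i')-3\big),$$

a quadratic with integer coefficients. The norm of $w_iw_i'$ is at least 1. By the arithmetic–geometric mean inequality, $\varphi\ge0$, with equality exactly when every $w_i\in\Gamma$ and $w_i'=w_i^{-1}$.

For each $(i,j,l)\in\mathcal M$ and each $s\in\{1,2,3\}$, introduce a new unknown $z\in\mathcal O$ and the linear constraints

$$(13)\qquad \begin{gathered}\operatorname{Tr}z\ge1,\qquad 0\le\sigma_1(z)\le4\sigma_s(w_i),\\ 0\le\sigma_2(z)\le4\sigma_s(w_j),\qquad 0\le\sigma_3(z)\le4\sigma_s(w_l').\end{gathered}$$

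We claim that, when $\varphi=0$, the three systems (13) are solvable exactly when $w_iw_j=w_l$.

Suppose $w_iw_j=w_l$. The three upper bounds in (13) have product 64, so their square roots have product $8>\sqrt{49}$. By Minkowski's theorem, some nonzero $z_0\in\mathcal O$ has conjugates bounded in absolute value by these square roots. Then $z=z_0^2$ solves (13).

Conversely, a solution $z$ has norm at least 1. So all three conjugates of $\rho=w_l/(w_iw_j)\in\Gamma$ lie in $(0,64]$. The algebraic integer $(\rho-1)/64$ then has all conjugates of absolute value below 1, and must be zero. This proves the claim.

Finally, introduce integers $y_i\ge1$, the linear equations of (12), and the constraints

$$(14)\qquad |\sigma_1(w_i)-y_i|\le\sigma_1(w_0'),\qquad 10\,y_i\le\sigma_1(w_0)\qquad(1\le i\le q).$$

Suppose a feasible point has $\varphi=0$. Then $\delta=\sigma_1(w_0')$ satisfies $\delta\le1/(10y_i)$ for all $i$. For $(i,j,l)\in\mathcal M$, the equation $w_iw_j=w_l$ gives

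$$|y_iy_j-y_l|\le\delta\,(y_i+y_j+\delta+1)<1 .$$

So $y$ solves (12).

Suppose instead that a solution $y$ of (12) is given. Choose $w_0\in\Gamma$ with $\sigma_1(w_0)\ge10\max_i y_i$. For each triple in $\mathcal M$, use density to choose $w_i,w_j\in\Gamma$ so that $w_i$, $w_j$ and $w_l=w_iw_j$ satisfy (14). The triples are disjoint, so these choices do not conflict. Choose the remaining $w_i$ by density as well, and put $w_i'=w_i^{-1}$ throughout. By the claim, this extends to a feasible point with $\varphi=0$.

Feasibility of the constraints is decidable by (T2), and an infeasible instance comes from an unsolvable system. For a feasible instance, the infimum of $\varphi$ is 0 if (12) is solvable and at least 1 otherwise, so it is not computable. With one more nonnegative integer variable $t$, the cubic $t(2\varphi-1)$ is unbounded below exactly when (12) is solvable. ⊠

**References**

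1. A. A. Ahmadi and J. Zhang, Complexity aspects of local minima and related notions, *Adv. Math.* 397 (2022).
2. V. G. Andronov, E. G. Belousov and V. M. Shironin, On solvability of the problem of polynomial programming, *Izv. Akad. Nauk SSSR Tekhn. Kibernet.* (1982), no. 4, 194–197.
3. C. Ari and R. Hildebrand, Bounded integer quadratic programming through parallelepiped covers and discrete convic optimization, arXiv:2609.17889 (2026).
4. S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.
5. D. Bienstock, A. Del Pia and R. Hildebrand, Complexity, exactness, and rationality in polynomial optimization, *Math. Program.* 197 (2023).
6. A. Del Pia, Towards a geometric characterization of unbounded integer cubic optimization problems via thin rays, preprint (2025).
7. A. Del Pia, S. S. Dey and M. Molinaro, Mixed-integer quadratic programming is in NP, *Math. Program.* 162 (2017).
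8. A. Del Pia and B. Sommerfeld, Frank–Wolfe theorems for mixed integer quadratic optimization, arXiv:2611.15055 (2026).
9. B. C. Eaves, On quadratic programming, *Management Sci.* 17 (1971), 698–711.
10. B. C. Eaves, A finite procedure for determining if a quadratic form is bounded below on a closed polyhedral convex set, Technical Report, Department of Operations Research, Stanford University, 1977.
11. M. Hartmann, *Cutting Planes and the Complexity of the Integer Hull*, Ph.D. thesis, Cornell University, 1989.
12. R. Kannan, A. K. Lenstra and L. Lovász, Polynomial factorization and nonrandomness of bits of algebraic and some transcendental numbers, *Math. Comp.* 50 (1988).
13. R. Kannan and L. Lovász, Covering minima and lattice-point-free convex bodies, *Ann. of Math.* 128 (1988).
14. L. Khachiyan and L. Porkolab, Integer optimization on convex semialgebraic sets, *Discrete Comput. Geom.* 23 (2000).
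15. D. Klatte, On a Frank–Wolfe type theorem in cubic optimization, *Optimization* 68 (2019), 539–547.
16. D. Lokshtanov, Parameterized integer quadratic programming: variables and coefficients, preprint (2015).
17. Yu. V. Matiyasevich, *Hilbert's Tenth Problem*, MIT Press, 1993.
18. R. R. Meyer, On the existence of optimal solutions to integer and mixed-integer programming problems, *Math. Program.* 7 (1974), 223–235.
19. K. G. Murty and S. N. Kabadi, Some NP-complete problems in quadratic and nonlinear programming, *Math. Program.* 39 (1987).
20. Cubic integer programming: unboundedness and the size of optimal solutions, arXiv:2612.15838 (2026).
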